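\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\Ss{{\mathbb S}}
\def\T{{\mathbb T}}
\def\Rr{{\mathcal R}}
\def\Ee{{\mathcal E}}
\def\Zz{{\mathcal Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Homogeneous regressions of free random variables]{Homogeneous regressions of free random variables: any two orders, never three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $\X$ and $\Y$ be free, positive and possibly unbounded, with $\X$ non-scalar and injective and $\Y\neq0$. Call a real number $p\ne0$ an order of this pair if $\X^p$ is integrable and $\varphi(\X^p|\X+\Y)=d_p(\X+\Y)^p$ for a constant $d_p$. The orders $1$ and $-1$ are known to characterize the Marchenko--Pastur law. We prove that a set of non-zero reals is the set of orders of some pair if and only if it has at most two elements. Two orders $p,q$ determine the distributions up to a common dilation when $(d_p,d_q)$ is sufficiently close to $(c^p,c^q)$, for any fixed $c\in(0,1)$. The orders $-1$ and $-2$, with no restriction on the constants, characterize a family of semicircular pairs.
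\end{abstract}
\maketitle

\section{Introduction}

Characterization theorems for independent random variables often have counterparts for free ones. The correspondence is not one-to-one, since conditions which single out the same classical law may lead to different laws in free probability. In this paper we study this splitting for the regression properties of the gamma law.

If $X$ and $Y$ are independent gamma variables with a common scale, then $X/(X+Y)$ is independent of $X+Y$, and by the theorem of Lukacs \cite{Luk} this property is characteristic. It follows that
$$
\E\,(X^p|X+Y)=d_p\,(X+Y)^p
$$
for every $p$ such that $X^p$ is integrable. Conversely, the gamma law is recovered from two of these identities when the orders $p$ are $1$ and $2$ (see \cite{LL}), $1$ and $-1$ (see \cite{Wes}), or $-1$ and $-2$ (see \cite{LHH}).

For free positive $\X$, $\Y$ and $\V=\X+\Y$ the corresponding condition is
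\begin{equation}\label{reg}
\varphi(\X^p|\V)=d_p\,\V^p .
\end{equation}
Szpojankowski \cite{Szp} proved that the orders $1$ and $-1$ force $\X$ and $\Y$ to be Marchenko--Pastur distributed. By the free Laha--Lukacs theorem of Bo\.zejko and Bryc \cite[Theorem 3.2, Proposition 3.6]{BB}, the orders $1$ and $2$ lead to a different family, the laws of free gamma type (see also \cite{Ejs}, and \cite{EFS} for unbounded variables). We know of no other pair of orders for which \eqref{reg} has been studied. For $p=\pm1$ the condition says that $\U^p$ has constant regression on $\V$, where $\U=\V^{-1/2}\X\V^{-1/2}$. For other $p$ these are different conditions, so the freeness of $\U$ and $\V$ in the Marchenko--Pastur case \cite{SzpL} does not supply further orders. In the dual Lukacs scheme the pairs of orders treated in \cite{SW,SzpD} all give the same laws.

This raises the question of which sets of orders can occur in \eqref{reg}. In particular, is there a free pair which, like the gamma pair, has a whole interval of orders? We answer this question assuming only that $\X$ is non-scalar and injective and that $\Y\ne0$. No pair, bounded or not, has three non-zero orders (Theorem \ref{three}), while every set of at most two non-zero reals is the set of orders of some pair (Theorem \ref{sets}). So the classical gamma pairs split into mutually disjoint free families, one for each set $\{p,q\}$.

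We also prove two characterizations. For arbitrary $p,q$, and constants sufficiently close to $(c^p,c^q)$ with $c\in(0,1)$ fixed, the two regressions determine the distributions up to scale (Theorem \ref{two}). For the orders $-1$ and $-2$ we find all solutions, and they turn out to be semicircular (Theorem \ref{semi}).

As in \cite{EFS}, we turn regressions into functional equations by means of Biane's subordination theorem \cite{Bia}, and we use the overlap measure studied in \cite{FNS}. For general orders the equations are not algebraic and we do not solve them. To exclude three orders we attach to them a real analytic plane curve, and show by counting sign changes that a compact piece of this curve would have exactly one endpoint.

Section 2 contains the definitions and four lemmas. The theorems are stated and proved in Section 3.

\section{Preliminaries}

For background on free probability we refer to \cite{NS,VDN}, and to \cite{BV93} for unbounded variables. Throughout, $\mathcal A$ is a von Neumann algebra with a faithful normal tracial state $\varphi$, enlarged by free products when needed. A random variable is a self-adjoint operator affiliated with $\mathcal A$.

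We call $(\X,\Y)$ an \emph{admissible pair} if $\X$ and $\Y$ are free, the distribution of $\X$ is carried by $(0,\infty)$ and is not a point mass, and the distribution of $\Y$ is carried by $[0,\infty)$ and is not $\delta_0$. Then $\V=\X+\Y$ is positive, injective and non-scalar. A real $p\neq0$ is an \emph{order} of the pair if $\varphi(\X^p)<\infty$ and \eqref{reg} holds, that is,
$$
\varphi(\X^pf(\V))=d_p\,\varphi(\V^pf(\V))
$$
for all bounded Borel $f\ge0$. Necessarily $d_p=\varphi(\X^p)/\varphi(\V^p)\in(0,\infty)$. We put $d_0=1$. Orders and constants depend only on the two distributions and are unchanged by a common dilation.

We write $G_\Ss(z)=\varphi((z-\Ss)^{-1})$ for the Cauchy transform. If $\Ss$ is bounded, its free cumulants satisfy $|\Rr_n(\Ss)|\le(16\|\Ss\|)^n$ (see \cite[Lecture 13]{NS}). The $r$-transform $r_\Ss(u)=\sum_{n\ge0}\Rr_{n+1}(\Ss)u^n$ is additive for free variables, and $K_\Ss(u)=1/u+r_\Ss(u)$ is inverse to $G_\Ss$ for small $u$.

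By \cite[Theorem 3.1]{Bia}, for free $\X$ and $\Y$ there is an analytic self-map $\omega$ of the upper half-plane $\C^+$ such that $\omega(iy)/(iy)\to1$ as $y\to\infty$ and
\begin{equation}\label{sub}
\varphi\left((z-\V)^{-1}\middle|\,\X\right)=(\omega(z)-\X)^{-1}.
\end{equation}
In particular $G_\V=G_\X\circ\omega$. For bounded variables $\omega=K_\X\circ G_\V$ near infinity.

We need two classical facts. The first is Descartes' rule: a non-zero real linear combination of $n$ distinct powers of $x$ has at most $n-1$ zeros in $(0,\infty)$, counted with multiplicity. By linear algebra, any $n-1$ zeros can be prescribed. We use it as is customary for Chebyshev systems \cite{KS}. The second is the one-dimensional case of Sullivan's theorem \cite{Sul}: near each of its points, the zero set of a non-zero real analytic function on a plane domain is homeomorphic to a star with a finite, even number of rays (possibly none) centered at that point.

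The first two lemmas will be used to construct solutions. For a bounded, positive and invertible $\Ss$ and $s\in\R$ let
$$
C^\Ss_s(u)=\varphi\left(\Ss^s\,(1+ur_\Ss(u)-u\Ss)^{-1}\right)=\varphi(\Ss^s)+\Cov(\Ss^s,\Ss)\,u+O(u^2).
$$
For $s=1$ this is $r_\Ss$, and for $s=-1$ it is the series $C$ of \cite{Szp}. For $r$ and $f$ analytic near $0$ put
$$
(T_rf)(u)=r(u)f(u)+\frac{f(u)-f(0)}u,\qquad
\Gamma_s(\eps,r)=\sum_{n\ge0}\binom sn\eps^n\,T_r^n1 .
$$
The operator $T_r$ is a form of Voiculescu's Toeplitz model \cite{Voi}.

\begin{lemma}\label{series}
{\rm(i)} Let $(\X,\Y)$ be a bounded admissible pair with $\X$ invertible. Then $s\neq0$ is an order if and only if $C_s^\X/C_s^\X(0)=C_s^\V/C_s^\V(0)$.

{\rm(ii)} If $\Ss=m(1+\eps\T)$, where $m>0$ and $\|\eps\T\|<1$, then for small $u$
$$
C^\Ss_s(u)=m^s\,\Gamma_s(\eps,r_\T)(m\eps u).
$$
\end{lemma}
\begin{proof}
For $z=K_\V(u)$ we have $uC_s^\V(u)=\varphi(\V^s(z-\V)^{-1})$. By \eqref{sub} also $uC^\X_s(u)=\varphi(\X^s(z-\V)^{-1})$. A finite measure is determined by its Cauchy transform, which gives (i).

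Let $C_f(u)=u^{-1}\varphi(f(\T)(K_\T(u)-\T)^{-1})$. Then $uC_{xf}=uK_\T C_f-C_f(0)$, that is, $C_{xf}=T_{r_\T}C_f$. Also $C_1=1$. Now (ii) follows from the binomial series and $r_\Ss(u)=m+m\eps\, r_\T(m\eps u)$.
\end{proof}

Let $H_R$ be the Banach space of bounded analytic functions on $|u|<R$ which vanish at $0$. On bounded analytic functions in this disc, $T_r$ has norm at most $\|r\|+2/R$. Hence for $s\ne0$, for $r$ in any given ball of $H_R$ and for small complex $\eps$,
$$
N_s(\eps,r)=\frac1{s\eps}\left(\frac{\Gamma_s(\eps,r)}{\Gamma_s(\eps,r)(0)}-1\right)
$$
is a bounded holomorphic $H_R$-valued function. With $Q_n(r)=T_r^n1-(T_r^n1)(0)$ we have $Q_2(r)=r^2+r/u-r'(0)$ and
\begin{equation}\label{exp}
\begin{split}
N_s(\eps,r)={}&r+\eps\,\frac{s-1}2\,Q_2(r)\\
&+\eps^2\left(\frac{(s-1)(s-2)}6\,Q_3(r)-\frac{s(s-1)}2\,r'(0)\,r\right)+O(\eps^3).
\end{split}
\end{equation}

The next lemma is a version of a result of Bercovici and Voiculescu \cite{BV95} on perturbations of the semicircle law.

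\begin{lemma}\label{pos}
Let $r$ be analytic near the closed disc $|u|\le\rho$, with real Taylor coefficients, and let $\Re r'>\rho^{-2}$ on this disc. Then $r$ is the $r$-transform of a random variable of norm at most $L=\rho^{-1}+\max_{|u|\le\rho}|r(u)|$.
\end{lemma}
\begin{proof}
Put $K(u)=1/u+r(u)$. Then $\Im K(u)=(\gamma(u)-|u|^{-2})\Im u$, where $\gamma(u)$ is the mean of $\Re r'$ over the segment $[\bar u,u]$. So on the boundary of the lower half-disc either $\Im K\le0$ or $K=\infty$. Consequently, the number of solutions of $K(u)=z$ in the open lower half-disc is the same for all $z\in\C^+$.

For $|z|>L$, Rouch\'e's theorem gives exactly one solution $G(z)$ of $zu=1+ur(u)$ in the whole disc. It is real for real $z$, and $G(z)\sim1/z$. So the number above is one, and $G$ extends to an analytic map of $\C^+$ into the lower half-plane. Hence $G$ is the Cauchy transform of a probability measure on $[-L,L]$.
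\end{proof}

The remaining lemmas concern arbitrary admissible pairs. Let $k\ge2$, and suppose that each of $p_0<\dots<p_k$ is an order or zero. Put
$$
s_j=p_j-p_0,\qquad e_j=d_{p_j}/d_{p_0}.
$$
Let $\Ee$ be the real span of $1=x^{s_0},x^{s_1},\dots,x^{s_k}$, and define a linear map $D$ on $\Ee$ by $Dx^{s_j}=e_jx^{s_j}$.

The overlap measure of $\X$ and $\V$ gives mass $\varphi(1_A(\X)1_B(\V))$ to $A\times B$ (see \cite{FNS}). It is the joint spectral measure, at the vector $1\in L^2(\mathcal A,\varphi)$, of left multiplication by $\X$ and right multiplication by $\V$, so it exists for unbounded variables too. Multiply it by the density $x^{p_0}/\varphi(\X^{p_0})$ in the first coordinate, and let $(\xi,\eta)$ be a classical random vector with the resulting law. The law $\mu$ of $\xi$ and the law $\nu$ of $\eta$ are the distributions of $\X$ and $\V$, each weighted by the power $p_0$ and normalized. Put $W=\xi/\eta$. From \eqref{reg} and \eqref{sub} we get $\E W^{s_j}=e_j$ and, for $h\in\Ee$ and $z\in\C^+$,
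\begin{equation}\label{basic}
\int\frac{h(x)}{\omega(z)-x}\,\mu(dx)=\int\frac{Dh(t)}{z-t}\,\nu(dt),\qquad \int h\,d\mu=\int Dh\,d\nu .
\end{equation}

The variable $W$ is not constant. Indeed, $W=\gamma$ would give $\|f(\X)-f(\gamma\V)\|_2=0$ for all bounded Borel $f$. Then $\Y$ would be a non-zero multiple of $\X$, and $\X$ would be scalar by freeness. By H\"older's inequality,
\begin{equation}\label{convex}
\text{the points }(s_j,\log e_j)\text{ lie on the graph of a strictly convex function.}
\end{equation}

For $w\in\C^+$ let $I(w)=\int|w-x|^{-2}\mu(dx)$, and let $\pi_w$ be the probability measure $I(w)^{-1}|w-x|^{-2}\mu(dx)$. Call $v>0$ \emph{regular} if there is $w\in\C^+$ such that
\begin{align}
\int h\,d\pi_w&=Dh(v)&&\text{for all }h\in\Ee,\label{ra}\\
\int\frac{h(x)}{w-x}\,\mu(dx)&=\int\frac{Dh(t)}{v-t}\,\nu(dt)&&\text{for all }h\in\Ee\text{ with }Dh(v)=0.\label{rb}
\end{align}
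For bounded variables the next lemma is close to \cite[Theorem 1.2]{FNS}.

\begin{lemma}\label{regular}
$\nu$-almost every point is regular.
\end{lemma}
\begin{proof}
By differentiation of measures, $\nu$-almost every $v$ has the property that $y\int|v+iy-t|^{-2}\nu(dt)$ is bounded away from zero as $y\downarrow0$. Fix such $v>0$ and put $w_n=\omega(v+i/n)$. Taking imaginary parts in \eqref{basic}, we see that $I(w_n)\Im w_n$ is bounded away from zero. We also see that $\int h\,d\pi_{w_n}$ is the mean of $Dh$ with respect to the weight $|v+i/n-t|^{-2}\nu(dt)$. The total weight tends to infinity, so
$$
\int h\,d\pi_{w_n}\to Dh(v),\qquad h\in\Ee.
$$

Suppose that $\Im w_n\to0$ along a subsequence. Then $I(w_n)\to\infty$, so for each $\delta>0$ the $\pi_{w_n}$-integral of $1+x^{s_k}$ over $|x-\Re w_n|>\delta$ tends to zero. Hence $\Re w_n$ is bounded, and a limit point $a$ of it satisfies $a^{s_j}=e_jv^{s_j}$ for all $j$. This contradicts \eqref{convex}.

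Thus $\Im w_n$ is bounded away from zero. No subsequence of $w_n$ tends to infinity, as otherwise $I(w_n)\Im w_n\to0$ along it by dominated convergence. So $w_n$ has a limit point $w\in\C^+$. It satisfies \eqref{ra}, and \eqref{rb} follows from \eqref{basic} by dominated convergence.
\end{proof}

The functions
$$
A_j(a)=\int\frac{x^{s_j}-a^{s_j}}{a-x}\,\mu(dx),\qquad B_j(b)=\int\frac{t^{s_j}-b^{s_j}}{b-t}\,\nu(dt)
$$
are holomorphic in the right half-plane, because the first integrand is $O(1+x^{s_j})$ locally uniformly in $a$, and similarly for the second. Let $M(a,b)$ be the $(k+1)\times3$ matrix with rows
$$
\left(a^{s_j},\ \ e_jb^{s_j},\ \ A_j(a)-e_jB_j(b)\right),\qquad j=0,\dots,k.
$$
Let $v$ be regular and suppose that $\Re w>0$. Then \eqref{rb} with $h=x^{s_j}-e_jv^{s_j}$ gives
$$
A_j(w)-e_jB_j(v)=(e_jv^{s_j}-w^{s_j})\int\frac{\mu(dx)}{w-x}.
$$
So $M(w,v)$ and $M(\bar w,v)$ have rank at most two.

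\begin{lemma}\label{outlier}
Consider a sequence of admissible pairs as above, with $k=2$ and the same $p_0,p_1,p_2$. Suppose that $e_{j,n}\to e_j>0$. Suppose also that $\mu_n\to\delta_{x_0}$ and $\nu_n\to\delta_{t_0}$, where $x_0,t_0\ge0$, weakly and with convergence of the moments of order $s_2$. If $v_n\in\supp\nu_n$ tend to $v\in(0,\infty)\setminus\{t_0\}$, then $a=x_0+v-t_0$ is positive, and for some $\beta\in(0,1]$
\begin{equation}\label{jump}
e_jv^{s_j}=(1-\beta)\,x_0^{s_j}+\beta\, a^{s_j},\qquad j=1,2.
\end{equation}
In particular, a single admissible pair with $k=2$ and unbounded $\V$ has $d_{p_1}=d_{p_2}$.
\end{lemma}
\begin{proof}
By \eqref{basic}, $x_0^{s_j}=e_jt_0^{s_j}$. By Lemma \ref{regular} we may assume that $v_n$ is regular, with associated point $w_n$. Passing to a subsequence, let $a\in\C\cup\{\infty\}$ denote the limit of $w_n$. We will show that it has the stated value. For large $n$,
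$$
\frac{d\pi_{w_n}}{d\mu_n}(x)\le\frac{2(|w_n|+x_0+1)^2}{|w_n-x|^2}.
$$

If $a=\infty$, this density is uniformly bounded on $x\le|w_n|/2$. The moments of $\pi_{w_n}$ of order $s_2$ are bounded by \eqref{ra}, so the set $x>|w_n|/2$ contributes $o(1)$ to the moments of orders $0$ and $s_1$. Hence $e_1v^{s_1}=x_0^{s_1}$, which contradicts $v\ne t_0$.

So $a$ is finite, and the densities are eventually uniformly bounded outside each neighborhood of $a$. Along a subsequence, $\pi_{w_n}$ converges, with its moments of orders $s_1$ and $s_2$, to a measure carried by $\{x_0,a\}\cap[0,\infty)$. As $v\neq t_0$, this measure is not $\delta_{x_0}$. Thus $a\ge0$, $a\ne x_0$, and \eqref{jump} holds with $\beta>0$. If $a=0$, then $(v/t_0)^{s_j}=1-\beta$ for $j=1,2$, which again gives $v=t_0$. So $a>0$.

The functions $\zeta\mapsto\det M_n(\zeta,v_n)$ converge locally uniformly in the right half-plane. After column operations, and with $x_0^{s_0}=1$, the limit is
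$$
\det\left(\zeta^{s_j},\ e_jv^{s_j},\ x_0^{s_j}\right)_{j=0,1,2}\cdot\left(\frac1{\zeta-x_0}-\frac1{v-t_0}\right).
$$
The distinct zeros $w_n$ and $\bar w_n$ both tend to $a$, so the limit vanishes to second order at $a$. The first factor is a non-zero element of $\Ee$, since $v\ne t_0$. It vanishes at $x_0$, which for $x_0=0$ means that it has no constant term. By Descartes' rule it has at most a simple zero at $a$. So the second factor vanishes at $a$, that is, $a=x_0+v-t_0$.

For the last assertion, take $b_n\in\supp\nu$ with $b_n\to\infty$ and consider the pairs $(\X/b_n,\Y/b_n)$. Here $x_0=t_0=0$ and $v=a=1$, so $e_1=e_2=\beta$.
\end{proof}

\section{Main Results}

We begin with the upper bound on the number of orders.

\begin{theorem}\label{three}
An admissible pair has at most two orders.
\end{theorem}
\begin{proof}
Suppose that there are three orders. Together with zero they form a sequence $p_0<p_1<p_2<p_3$, and we use the notation of Section 2 with $k=3$. If $\V$ were unbounded, Lemma \ref{outlier} applied to $(p_0,p_1,p_2)$ and to $(p_0,p_1,p_3)$ would give $e_1=e_2=e_3$, contrary to \eqref{convex}. So $\V$, $\X$ and $\Y$ are bounded.

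For $a,b>0$ the first two columns of $M(a,b)$ are linearly independent by \eqref{convex}. Let $\Zz$ be the set of $(a,b)\in(0,\infty)^2$ for which $M(a,b)$ has rank two. It is the zero set of a real analytic function, namely the sum of the squares of the $3\times3$ minors. Equivalently, $(a,b)\in\Zz$ if and only if
\begin{equation}\label{Z}
\int\frac{h(x)}{a-x}\,\mu(dx)=\int\frac{Dh(t)}{b-t}\,\nu(dt)\quad\text{for all }h\in\Ee\text{ with }h(a)=Dh(b)=0 .
\end{equation}
Let $\Ee'$ be the span of $1,x^{s_1},x^{s_2}$. Since $\nu$ is not a point mass, Lemma \ref{regular} gives a regular point $v$ so close to $\max\supp\nu$ that
\begin{equation}\label{choice}
\int t^{s_1}\left(t^{s_2-s_1}-v^{s_2-s_1}\right)\nu(dt)<0 .
\end{equation}

\emph{Step 1. The set $\Zz$ does not meet the line $b=v$.}
Suppose that $(a,v)\in\Zz$, and let $w\in\C^+$ be associated with $v$. Choose a non-zero $h\in\Ee'$ with $h(a)=Dh(v)=0$, and write $h(x)=(x-a)g(x)$. Subtracting \eqref{rb} from \eqref{Z} gives $(a-w)\int g(x)(w-x)^{-1}\mu(dx)=0$. The imaginary part of this integral, together with \eqref{ra}, yields
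$$
\int g\,d\pi_w=0,\qquad\int(x-a)g(x)\,\pi_w(dx)=0 .
$$
By the first equality $g$ has a zero $a'>0$. By Descartes' rule it is simple and is the only positive zero of $g$. So $(x-a')g(x)$ has a constant strict sign for $x\neq a'$, and its integral is zero. Hence $\mu=\delta_{a'}$, a contradiction.

\emph{Step 2. For each $B>v$ the set $\Zz\cap\{v\le b\le B\}$ is compact.}
Otherwise there are $(a_n,b_n)\in\Zz$ with $b_n\to b\in[v,B]$ and either $a_n\to\infty$ or $a_n\to0$. Choose $h_n\in\Ee'$, with coefficient vectors of length one, such that $h_n(a_n)=Dh_n(b_n)=0$. We may assume that $h_n\to h\ne0$. In the first case $h$ has no term $x^{s_2}$, and in the second it has no constant term. Since $Dh(b)=0$, after a change of sign $Dh(t)$ has the sign of $t-b$ for $t>0$. By continuity of the $B_j$,
$$
\int\frac{h_n(x)}{a_n-x}\,\mu(dx)=\int\frac{Dh_n(t)}{b_n-t}\,\nu(dt)\longrightarrow\int\frac{Dh(t)}{b-t}\,\nu(dt)<0 .
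$$
If $a_n\to\infty$, the left side tends to zero, a contradiction.

If $a_n\to0$, then $Dh$ is a positive multiple of $t^{s_1}(t^{s_2-s_1}-b^{s_2-s_1})$. So $\int h\,d\mu<0$ by \eqref{basic} and \eqref{choice}. The function $h$ changes sign at a positive point and has a positive leading coefficient. Therefore, for large $n$, $h_n$ has a second zero $a_n'>a_n$ and has the sign of $(x-a_n)(x-a_n')$. It follows that
$$
\frac{h_n(x)}{a_n-x}+\frac{h_n(x)}{a_n'-a_n}=\frac{h_n(x)(a_n'-x)}{(a_n-x)(a_n'-a_n)}\ge0 .
$$
As $\int h_n\,d\mu<0$ for large $n$, we get $\int h_n(x)(a_n-x)^{-1}\mu(dx)>0$, again a contradiction.

\emph{Step 3. For all large $b$, $(a,b)\in\Zz$ if and only if $a=\omega(b)$.}
The function $\omega$ and the identity \eqref{basic} extend analytically to large real $b$. There $\omega(b)$ is real and tends to $+\infty$. So $(\omega(b),b)\in\Zz$.

For the converse we use all four exponents. The mean of an integrable random vector lies in the convex hull of its range. Hence there is a positive variable $W'$ with finitely many values such that $Dh(b)=\E\,h(bW')$ for all $h\in\Ee$ and $b>0$. Fix $x_*>\max\supp\mu$. Let $t_1$ and $t_2$ be the least and the greatest value of $bW'$, and take $b$ so large that $t_1>x_*$ and $\omega(b)>x_*$.

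Let $(a,b)\in\Zz$ and put $a_*=\max(a,x_*)$. By Descartes' rule there are $h_1,h_2\in\Ee$ of the form
$$
h_i(x)=(x-a)(x-a_*)(x-t_i)\,g_i(x),
$$
with $g_i$ continuous and positive on $(0,\infty)$. On $[t_1,t_2]$ we have $(x-a)(x-a_*)\ge0$, so $Dh_1(b)\ge0\ge Dh_2(b)$. Thus a convex combination $h$ of $h_1$ and $h_2$ satisfies $h(a)=Dh(b)=0$. Moreover, $h(x)/(x-a)$ is positive on $(0,x_*)$. Subtracting \eqref{basic} at $z=b$ from \eqref{Z} gives
$$
(a-\omega(b))\int\frac{h(x)}{(x-a)(\omega(b)-x)}\,\mu(dx)=0 .
$$
The integral is positive, so $a=\omega(b)$.

\emph{Step 4. Parity.}
Take $B>v$ such that Step 3 applies for all $b>B-1$, and consider the compact set $\Zz\cap\{v\le b\le B\}$. It has no point with $b=v$. Its only point with $b=B$ is $(\omega(B),B)$, and exactly one ray issues from this point. By Sullivan's theorem an even number of rays issues from every other point. So this set is a finite graph with exactly one vertex of odd degree. This is impossible, since the sum of the degrees is twice the number of edges.
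\end{proof}

Next we consider two orders $p<q$. By \eqref{convex}, their constants must satisfy $d_p^{1/p}<d_q^{1/q}$. Near the boundary points $(c^p,c^q)$, $0<c<1$, of this region we obtain a counterpart of the theorem of \cite{Szp} for arbitrary orders.

\begin{theorem}\label{two}
Let $p<q$ be non-zero reals and let $c_0\in(0,1)$. For all $(d_p,d_q)$ sufficiently close to $(c_0^p,c_0^q)$ with $d_p^{1/p}<d_q^{1/q}$, there is an admissible pair with orders $p,q$ and constants $d_p,d_q$. Among all admissible pairs, its distributions are unique up to a common dilation. They have compact supports in $(0,\infty)$, and for both $\X$ and $\Y$
\begin{equation}\label{skew}
\frac{\Rr_1\Rr_3}{\Rr_2^2}\longrightarrow1+\frac{p+q}3\qquad\text{as }(d_p,d_q)\to(c_0^p,c_0^q).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1. A fixed point equation.}
Let $c$ be close to $c_0$ and let $\eps\ne0$ be small. Write
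$$
\X=1+\eps\T_1,\qquad\V=c^{-1}(1+c\eps\T),
$$
where $\T_1$ and $\T$ are bounded and centered, with $r$-transforms $r_1$ and $r$. By Lemma \ref{series}, $p$ and $q$ are orders if and only if
\begin{equation}\label{system}
N_s(\eps,r_1)=c\,N_s(c\eps,r),\qquad s=p,q.
\end{equation}
Fix $R>0$ and a ball in $H_R\times H_R$. Below, the $\Phi_i$ are bounded holomorphic $H_R$-valued functions of $(\eps,c,r_1,r)$, defined for $(\eps,c)$ near $(0,c_0)$ and $(r_1,r)$ in a larger ball. Take the equation for $p$, and the difference of the two equations divided by $\eps(q-p)/2$. By \eqref{exp}, the system becomes
$$
r_1-cr=\eps\Phi_1,\qquad Q_2(r_1)-c^2Q_2(r)=\eps\Phi_2 .
$$
Substitute the first equation into the second and use
\begin{equation}\label{Q}
Q_2(cr)-c^2Q_2(r)=c(1-c)\left(r/u-r'(0)\right).
\end{equation}
The second equation then reads $r/u-r'(0)=\eps\Phi_3$. Since $\Phi_3$ vanishes at $u=0$, the system \eqref{system} together with the condition $r'(0)=\sigma^2$ is equivalent to
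\begin{equation}\label{fixed}
r=\sigma^2u+\eps u\Phi_3,\qquad r_1=c\sigma^2u+\eps(cu\Phi_3+\Phi_1).
\end{equation}
By Cauchy's estimates, the right side has Lipschitz constant $O(\eps)$ on the chosen ball, independently of $\sigma$.

First take $R=1/32$ and the ball of radius $32$, which contains the $r$-transforms of all centered variables of norm at most one. Fixing one small value $\eps=\eps_1>0$, we obtain the following statement.
\begin{itemize}
\item[($*$)] For $c$ near $c_0$, consider admissible pairs with orders $p,q$ such that $\varphi(\X)=1$, $\varphi(\V)=1/c$, $\|\X-1\|\le\eps_1$ and $\|\V-1/c\|\le\eps_1$. The distributions of such a pair are determined by $c$ and $\Var\V$.
\end{itemize}

\emph{Step 2. Existence.}
Now take $\sigma=1$, $R=2\rho$ with $\rho^2\min(c_0,1-c_0)>1$, and the ball of radius $2R$. For $(\eps,c)$ near $(0,c_0)$, the contraction principle gives a unique solution of \eqref{fixed} in this ball. It is holomorphic in $(\eps,c)$, has real coefficients for real $(\eps,c)$, and satisfies
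$$
r_1=cu+O(\eps),\qquad r-r_1=(1-c)u+O(\eps).
$$
By Lemma \ref{pos} these are the $r$-transforms of uniformly bounded variables $\T_1$ and $\T_2$, which we take free. For small $\eps>0$,
$$
\X_{c,\eps}=1+\eps\T_1,\qquad\Y_{c,\eps}=c^{-1}-1+\eps\T_2
$$
is an admissible pair of invertible variables with orders $p,q$. The variance of the sum is $\eps^2$.

The constants of this pair are $d_s=c^s\,\Gamma_s(\eps,r_1)(0)/\Gamma_s(c\eps,r)(0)$. With $\check r(u)=-r(-u)$ we have $\Gamma_s(-\eps,\check r)(u)=\Gamma_s(\eps,r)(-u)$. So by uniqueness $(\check r_1,\check r)$ is the solution at $-\eps$, and $d_s$ is even in $\eps$. Hence it is analytic in $(c,\tau)$, where $\tau=\eps^2$, and
$$
\frac1s\log d_s=\log c+\frac{s-1}2\,c(1-c)\,\tau+O(\tau^2),\qquad s=p,q.
$$
Thus $(c,\tau)\mapsto(d_p,d_q)$ is a diffeomorphism of a neighborhood $\mathcal O$ of $(c_0,0)$ onto a neighborhood of $(c_0^p,c_0^q)$. Under it, $\tau>0$ corresponds to $d_p^{1/p}<d_q^{1/q}$. This proves existence.

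To obtain \eqref{skew} we keep one more term of \eqref{exp}. Since $Q_2(r_1)-c^2Q_2(r)=O(\eps)$, the equation for $p$ gives $r_1=cr+O(\eps^2)$. We have $Q_3(\gamma u)=2\gamma^2u+\gamma^3u^3$, so the difference of the equations gives
$$
Q_2(r_1)-c^2Q_2(r)=\eps\,\frac{p+q+3}3\,c^2(1-c)\,u+O(\eps^2).
$$
By \eqref{Q}, $r=u+\eps c\left(1+\frac{p+q}3\right)u^2+O(\eps^2)$, and \eqref{skew} follows.

\emph{Step 3. Uniqueness.}
Suppose that uniqueness fails arbitrarily close to $(c_0^p,c_0^q)$. Then there are admissible pairs $(\X_n,\Y_n)$ with orders $p,q$ and constants tending to $(c_0^p,c_0^q)$, none of which is distributed as a dilation of $(\X_{c,\eps},\Y_{c,\eps})$ with $(c,\eps^2)\in\mathcal O$. We use the notation of Section 2 for $\{p_0,p_1,p_2\}=\{0,p,q\}$, so that $e_{j,n}\to c_0^{s_j}$. For large $n$ we have $e_{1,n}\neq e_{2,n}$, so $\V_n$ is bounded by Lemma \ref{outlier}. Normalize the pair by $\|\V_n\|=1$. Then $\xi_n,\eta_n\in(0,1]$.

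There is $\psi\in\Ee$ with a double zero at $c_0$ which is positive elsewhere on $[0,\infty)$ and tends to infinity at infinity. Since $\E\,\psi(W_n)\to\psi(c_0)=0$, we have $W_n\to c_0$ in probability. So $\xi_n-c_0\eta_n\to0$ in $L^2$. On the other hand, freeness gives
\begin{equation}\label{forward}
\varphi(\V_n|\X_n)=\X_n+\varphi(\Y_n),
\end{equation}
and therefore $\E(\eta_n|\xi_n)=\xi_n+\varphi(\Y_n)$. Hence
$$
\Var\xi_n=\Cov(\xi_n,\eta_n)=c_0^{-1}\Var\xi_n+o(1),
$$
so $\Var\xi_n\to0$. Along a subsequence, $\nu_n\to\delta_{t_0}$ and $\mu_n\to\delta_{c_0t_0}$ for some $t_0\in[0,1]$.

Suppose that $v\in(0,1]\setminus\{t_0\}$ is a limit point of a sequence $v_n\in\supp\nu_n$. Then \eqref{jump} holds with left side $(c_0v)^{s_j}$. The case of equality in Jensen's inequality gives $a=c_0v$. Thus $c_0t_0+v-t_0=c_0v$, which forces $v=t_0$. So the only possible limit points are $0$ and $t_0$. As $1\in\supp\nu_n$, we have $t_0=1$.

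We now exclude the limit point $0$. Since $p_0\le0$, the function $t^{-p_0}$ is continuous on $[0,1]$, so the unweighted distributions of $\X_n$ and $\V_n$ also tend to $\delta_{c_0}$ and $\delta_1$. Hence $\X_n\to c_0$ and $\Y_n\to1-c_0$ in $L^2$. Let $\gamma=\frac12\min(c_0,1-c_0)$, and let $P_n$, $P_n'$ be the spectral projections of $\X_n$, $\Y_n$ for $[0,\gamma)$. They are free and their traces tend to zero. Free projections satisfy $\|PP'\|\le\varphi(P)^{1/2}+\varphi(P')^{1/2}$, by the formula for the distribution of $PP'P$ in \cite[Section 3.6]{VDN}. Therefore, for large $n$,
$$
\V_n\ge\gamma\,(2-P_n-P_n')\ge\gamma\,(1-\|P_nP_n'\|)\ge\gamma/2 .
$$

Consequently $\|\V_n-1\|\to0$, and then $\|\X_n-c_0\|\to0$ by \eqref{forward}. Dilate the pairs so that $\varphi(\X_n)=1$, and put $c_n=1/\varphi(\V_n)$ and $\eps_n=(\Var\V_n)^{1/2}$. Then $c_n\to c_0$ and $\eps_n\to0$. By ($*$), for large $n$ the pair $(\X_n,\Y_n)$ is distributed as $(\X_{c_n,\eps_n},\Y_{c_n,\eps_n})$, a contradiction.
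\end{proof}

We can now complete the answer to the question from the Introduction.

\begin{theorem}\label{sets}
For every $p\neq0$ and every bounded, positive, invertible and non-scalar $\X$ there is a bounded $\Y$ such that $(\X,\Y)$ is admissible and has the order $p$. A subset of $\R\setminus\{0\}$ is the set of all orders of some admissible pair if and only if it has at most two elements.
\end{theorem}
\begin{proof}
Write $C_p^\X(u)/C_p^\X(0)=1+pf(u)$. Then $f(u)=\kappa u+O(u^2)$, where $\kappa=\Cov(\X^p,\X)/(p\,\varphi(\X^p))>0$. In $H_4$ consider the equation
$$
N_p(\eps,r)(u)=\eps^{-1}f(\eps u/\kappa).
$$
At $\eps=0$ it reads $r=u$. By the implicit function theorem, for small $\eps>0$ it has a solution $r=u+O(\eps)$ with real coefficients. Put $\sigma=\kappa/\eps$. By Lemma \ref{pos} with $\rho=2$, the function $r(u)-\sigma^{-1}r_\X(u/\sigma)=u+O(\eps)$ is the $r$-transform of a variable $\T_2$, bounded uniformly in $\eps$. Take $\T_2$ free from $\X$ and let $\Y=\kappa\eps^{-2}(1+\eps\T_2)$, which is positive for small $\eps$. Then $\V=\kappa\eps^{-2}(1+\eps\T)$, where $\T=\T_2+\X/\sigma$ has $r$-transform $r$. By Lemma \ref{series},
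$$
C_p^\V(u)/C_p^\V(0)=1+p\eps N_p(\eps,r)(\sigma u)=1+pf(u),
$$
so $p$ is an order.

By Theorems \ref{three} and \ref{two}, every two-element set occurs and no larger set does. To obtain $\{p\}$, apply the construction above to an $\X$ with exactly two values. For small $\eps$ the distribution of $\T$ is close to the semicircle law, so the spectrum of $\V$ has more than two points. Suppose that $q$ is another order. A non-trivial combination of $1,\X^p,\X^q$ vanishes, and hence so does a non-trivial combination of $1,\V^p,\V^q$. This contradicts Descartes' rule. Finally, a pair with $\Y=1$ has no orders, since $\X^p=d_p(\X+1)^p$ forces $\X$ to be scalar.
\end{proof}

The limit in \eqref{skew} equals $1$ for the orders $1,-1$ and $2$ for the orders $1,2$, in agreement with the Marchenko--Pastur and free gamma laws. For the orders $-1,-2$ it vanishes. In this case all solutions can be found explicitly.

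\begin{theorem}\label{semi}
An admissible pair has the orders $-1$ and $-2$ if and only if $\X$ and $\Y$ are semicircular with
$$
r_\X(u)=\alpha(1+\theta)+\alpha^2\theta u,\qquad r_\Y(u)=\lambda\left(\alpha+\alpha^2\theta u\right),
$$
where $\alpha>0$, $0<\theta<1$ and $\lambda\ge4\theta$. In this case
$$
d_{-1}=1+\lambda,\qquad d_{-2}=\frac{(1+\lambda)(1+\lambda-\theta)}{1-\theta}.
$$
\end{theorem}
\begin{proof}
Suppose that $-1$ and $-2$ are orders. After a dilation, $\varphi(\X^{-1})=1$, and then $b=\varphi(\X^{-2})>1$. Put $d=d_{-1}$, $e=d_{-2}/d_{-1}$, $G=G_\V(z)$ and $F_j=\varphi(\X^{-j}(z-\V)^{-1})$. Computing $F_j$ first by \eqref{sub} and then by \eqref{reg}, we obtain
$$
\omega F_1=G+1,\quad\omega F_2=F_1+b,\qquad zF_1=dG+1,\quad zF_2=eF_1+b .
$$
If $d=1$, then $\omega(z)=z$. So $\V$ and $\X$ have the same distribution and $\Y=0$, which is excluded. The four equations give $(G+1)(eF_1+b)=(dG+1)(F_1+b)$, that is,
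$$
F_1\left((e-d)G+e-1\right)=(d-1)\,b\,G .
$$
Multiplying by $z$ and letting $z\to i\infty$, we find $e-1=(d-1)b$. Hence $1/F_1=1/G+\theta$ with $\theta=1-1/b\in(0,1)$, and
$$
\omega=(1+G)(1/G+\theta),\qquad z=(1+dG)(1/G+\theta).
$$
Since $G=G_\X(\omega)=G_\V(z)$, these are the equations for the Cauchy transforms of semicircle laws, with $r_\X(u)=1+\theta+\theta u$ and $r_\V(u)=d+\theta+d\theta u$. Thus $\Y$ is bounded and $r_\Y(u)=\lambda(1+\theta u)$, where $\lambda=d-1=\varphi(\Y)>0$. Positivity of $\Y$ means $\lambda\ge2\sqrt{\lambda\theta}$, that is, $\lambda\geq4\theta$.

For the converse we may take $\alpha=1$. For $t\ge1$ let $\Ss_t$ be semicircular with $K_{\Ss_t}(u)=(1+tu)(1/u+\theta)$. Its spectrum begins at $(\sqrt t-\sqrt\theta)^2>0$, and $G_{\Ss_t}(0)$ is the zero of $K_{\Ss_t}$ of smaller modulus, namely $-1/t$. So
$$
\varphi(\Ss_t^{-1})=\frac1t,\qquad\varphi(\Ss_t^{-2})=-\frac1{K_{\Ss_t}'(-1/t)}=\frac1{t(t-\theta)} .
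$$
The identity $uK_\Ss C^\Ss_s=uC^\Ss_{s+1}+\varphi(\Ss^s)$ now gives
$$
C^{\Ss_t}_{-1}(u)=\frac1{t(1+\theta u)},\qquad C^{\Ss_t}_{-2}(u)=\frac1{t(t-\theta)(1+\theta u)^2}.
$$
The variables $\X$ and $\V$ correspond to $t=1$ and $t=1+\lambda$. By Lemma \ref{series}(i), both $-1$ and $-2$ are orders, with the stated constants.
\end{proof}

If $\X$ and $\Y$ are identically distributed and integrable, then $1$ is an order by symmetry, so there is room for only one more. Conversely, for bounded pairs the order $1$ with $d_1=1/2$ gives $r_\X=r_\V/2=r_\Y$. So Theorem \ref{two} with $c_0=1/2$ provides, for each $p\ne0,1$, a one-parameter family of laws with mean one whose two free copies satisfy \eqref{reg}. By Theorem \ref{three}, the families for different $p$ are disjoint.

For general $p$ and $q$, Theorem \ref{two} covers only constants near the curve $(c^p,c^q)$, $0<c<1$. We have not determined the full range of possible constants, nor whether uniqueness holds throughout it.

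\end{document}
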